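# Exact Minimal Dimensions for Embedding-based Retrieval with a Continuous Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. showed that any finite corpus can be placed in $\mathbb R^{2k}$ so that inner products retrieve every subset of at most $k$ elements. This paper strengthens that theorem from a single corpus to a single continuous encoder that serves all corpora in a feature space. For every compact metric space of dimension $n$, we construct such an encoder into $\mathbb R^{2k(n+1)}$. This dimension is exactly optimal in the worst case, for all $k$ and $n$, and $n=0$ gives the original bound. For Euclidean distance and cosine similarity, we determine the optimum to within one. The method also improves the $O(k^2n)$ bound of Kalai and Wigderson for $k$-neighborly $n$-manifolds, showing that the answer to Perles's problem is $\Theta(kn)$.

## 1 Introduction

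An embedding-based retrieval system applies an encoder $\varphi:X\to\mathbb R^d$ to the documents of a corpus, where $X$ is the space of possible documents. A query is a vector $\boldsymbol w$, and the system returns the documents with the highest scores $s(\varphi(x),\boldsymbol w)$. The encoder is usually continuous, and it is fixed before the corpus is known. This leads to the following question.

> Given a feature space $X$ of dimension $n$, what is the **least** $d$ for which **one continuous encoder** makes **every** set of at most $k$ answers retrievable from **every** finite corpus in $X$?

Wang et al. [2026] studied finite $X$ and named this quantity the Minimal Embeddable Dimension (MED). Their main theorem is $k-1\le\mathrm{MED}\le 2k$ for inner product and Euclidean distance, with upper bound $2k+1$ for cosine similarity. Their revised version gives the exact inner-product value $\min\{2k,|X|-1\}$. The construction is the cyclic polytope, which also underlies the sign-rank bound of Alon, Frankl and Rödl [1985]. Weller et al. [2025] and Bangachev et al. [2026] study the cost of a margin, again for finite corpora.

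For finite $X$, then, the number $2k$ cannot be lowered. But the construction puts all documents on a curve, and a continuous injective encoder cannot do this once $\dim X\ge 2$.

The closest work in that regime concerns a question asked by Perles in 1982: in what dimension can an $n$-manifold be embedded so that any $k$ of its points are exactly the contact set of a supporting hyperplane? Kalai and Wigderson [2008] proved the upper bound $2k(k-1)n$. The known lower bounds have order $kn$; see their paper and Vassiliev [1998]. We know of no earlier upper bound of order $kn$, for Perles's question or for ours.

**Table 1.** Bounds on MED. The new bounds are for the worst compact metric space of dimension $n$.

| Scoring function | Wang et al., finite $X$ | New lower bound | New upper bound |
|---|---|---|---|
| Inner product | $\le 2k$ | $2k(n+1)$ | $2k(n+1)$ |
| Euclidean distance | $\le 2k$ | $2k(n+1)-1$ | $2k(n+1)$ |
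| Cosine similarity | $\le 2k+1$ | $2k(n+1)$ | $2k(n+1)+1$ |

**Theoretical contribution.** The main result is the exact value $2k(n+1)$ (Theorem 3.6). Its lower bound is an argument of van Kampen–Flores type, and the new part is the matching construction. Like Kalai and Wigderson, we add squared polynomials in several scalar features. They take enough features to exclude all false positives. We take only $n+1$ features, allow finitely many false positives, and remove them by attaching a variable weight to each feature.

**Geometric consequences.** The answer to Perles's question lies between $k(n+1)$ and $3k(n+1)$ (Section 4). We also determine the least dimension in which every $n$-dimensional compactum can be embedded with any $2k+1$ points affinely independent (Corollary 3.11).

Section 2 gives the definitions and general lower bounds. Section 3 proves Table 1. Section 4 treats queries that must work against all of $X$ at once, and Section 5 lists what remains open.

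## 2 Minimal Embeddable Dimension

Throughout, $k\ge1$ and $X$ is a nonempty compact metric space. We write $\dim X$ for covering dimension. Thus $\dim X\le n$ means that $X$ has finite open covers by arbitrarily small sets with each point in at most $n+1$ of them. Finite sets have dimension $0$, and manifolds and polyhedra have their usual dimension.

A *corpus* is a finite subset of $X$. An *encoder* is a continuous map $\varphi:X\to\mathbb R^d$, required to be nowhere zero for cosine similarity. The classes $\mathcal F_{\rm linear}$, $\mathcal F_{\ell_2}$ and $\mathcal F_{\cos}$ consist, respectively, of the functions
$$\boldsymbol v\mapsto\langle\boldsymbol v,\boldsymbol w\rangle,\qquad \boldsymbol v\mapsto-\|\boldsymbol v-\boldsymbol w\|_2,\qquad \boldsymbol v\mapsto\frac{\langle\boldsymbol v,\boldsymbol w\rangle}{\|\boldsymbol v\|_2\|\boldsymbol w\|_2}.$$

### 2.1 $k$-shatter problem

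**Definition 2.1** ($k$-shattering). An encoder $\varphi$ *$k$-shatters $X$ under $\mathcal F$* if, for every corpus $Y$ and every $S\subseteq Y$ with $|S|\le k$, there are $f\in\mathcal F$ and $b\in\mathbb R$ such that
$$f(\varphi(x))>b>f(\varphi(y))\qquad(x\in S,\ y\in Y\setminus S).$$

**Definition 2.2** (MED). $\mathrm{MED}(X,k;\mathcal F)$ is the least $d$ for which such an encoder exists. $\mathrm{MED}_n(k;\mathcal F)$ is its supremum over all $X$ with $\dim X\le n$.

Every map on a finite space is continuous, so for finite $X$ this is the definition of Wang et al.

### 2.2 General bounds of MED by covering dimension

All our lower bounds start from Radon's argument.

**Lemma 2.3.** *If $\varphi$ $k$-shatters $X$ under $\mathcal F_{\rm linear}$, then any $2k+1$ or fewer distinct points have affinely independent images.*

*Proof.* Suppose that $\sum a_i\varphi(x_i)=0$ and $\sum a_i=0$, with at most $2k+1$ terms and all $a_i\ne0$. After a change of sign, $S=\{x_i:a_i>0\}$ has at most $k$ elements. Let $f,b$ separate $S$ from the other $x_i$. Then $\sum a_i(f(\varphi(x_i))-b)$ is zero, although each term is positive. $\square$

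**Proposition 2.4.** *If $X$ is infinite and $\dim X=n<\infty$, then $\mathrm{MED}(X,k;\mathcal F_{\rm linear})\ge k\max\{n,2\}$. If $X$ contains a topological $n$-cube with $n\ge1$, then $\mathrm{MED}(X,k;\mathcal F_{\rm linear})\ge k(n+1)$.*

The proof, in Appendix A.1, follows the product argument of Boltyanskii, Ryshkov and Shashkin [1960].

### 2.3 MED in the exposed setting

In Definition 2.1 the query may depend on the corpus. Perles's condition removes this freedom.

**Definition 2.5** (MED-E). An encoder *$k$-exposes $X$* if every $S\subseteq X$ with $1\le|S|\le k$ is the exact set of maximizers of $\langle\varphi(\cdot),\boldsymbol w\rangle$ on $X$ for some $\boldsymbol w$. The least dimension of such an encoder is $\text{MED-E}(X,k)$.

An exposing query separates $S$ in every corpus containing it, so
$$\mathrm{MED}(X,k;\mathcal F_{\rm linear})\le\text{MED-E}(X,k).\tag{1}$$

## 3 Tight Bounds for MED and Discussions

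We first settle the inner product, with a construction for the upper bound and the Borsuk–Ulam theorem for the lower bound. The other two scores follow by reduction.

### 3.1 Exact value of $\mathrm{MED}_n(k;\mathcal F_{\rm linear})$

**Example 3.1** (Moment curves). If $h:X\to\mathbb R$ is injective, then $\prod_{s\in S}(h-h(s))^2$ is an affine function of $(h,h^2,\dots,h^{2k})$ that vanishes exactly on $S$. This is the cyclic polytope construction. With several features $h_j$, the sum of these products also vanishes at each point that agrees, in every feature, with some member of $S$. These points are the false positives.

The next lemma provides the weights that remove them.

**Lemma 3.2** (Weighted features). *Let $\dim X\le n$ and $N=n+1$. There are continuous functions $h_j:X\to\mathbb R$ and $\lambda_j:X\to(0,\infty)$, $1\le j\le N$, with $\sum_j\lambda_j=1$ and the following property. For any distinct $x_1,\dots,x_z\in X$, the equations*
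$$\sum_{i:\ h_j(x_i)=\tau}a_i\lambda_j(x_i)=0\qquad(1\le j\le N,\ \tau\in\mathbb R)\tag{2}$$
*imply $a_1=\dots=a_z=0$.*

*Proof sketch.* Consider a solution with all $a_i\neq0$. If $h_j$ takes $c$ values on the $z$ points, there are $z-c$ coincidences among these values and $c$ equations on the weights. Each feature therefore imposes $z$ conditions, whatever $c$ is. The points and the coefficients, up to scale, have at most $zn+z-1<zN$ degrees of freedom. Appendix A.2 gives the full proof.

**Proposition 3.3.** *If $\dim X\le n$, there is an encoder $\varphi:X\to\mathbb R^{2k(n+1)}$ with the following property. For every $S$ with $1\le|S|\le k$ and every closed subset $C$ of $X$ disjoint from $S$, some affine function of $\varphi$ is zero on $S$ and positive on $C$.*

*Proof.* Take $h_j,\lambda_j$ from Lemma 3.2. The coordinates of $\varphi$ are
$$\lambda_jh_j^{\,t}\quad\bigl(1\le j\le N,\ 0\le t\le2k-1,\ (j,t)\ne(1,0)\bigr)\qquad\text{and}\qquad\sum_{j=1}^N\lambda_jh_j^{2k}.\tag{3}$$
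There are $2kN$ of them. Since $\lambda_1=1-\sum_{j>1}\lambda_j$, the function $\sum_j\lambda_jp_j(h_j)$ is affine in $\varphi$ whenever the polynomials $p_j$ have degree at most $2k$ and share their coefficient of degree $2k$.

*Step 1: reduce to finitely many candidates.* List $S$ as $s_1,\dots,s_k$, with repetitions if necessary, and put
$$F=\sum_{j=1}^N\lambda_j\prod_{i=1}^k\bigl(h_j-h_j(s_i)\bigr)^2 .$$
All the polynomials here are monic of degree $2k$, so $F$ is affine in $\varphi$. It is nonnegative, and its zero set is
$$Z=\{x\in X: h_j(x)\in h_j(S)\text{ for all }j\}\supseteq S.\tag{4}$$

Let $I=\{(j,\tau):\tau\in h_j(S)\}$, so $|I|\le kN$. For $x\in Z$, let $\boldsymbol b(x)\in\mathbb R^I$ have entry $\lambda_j(x)$ at $(j,h_j(x))$ for each $j$, and zeros elsewhere. A linear relation among these vectors is a solution of (2). Hence any $kN+1$ or fewer of them are linearly independent. It follows that $|Z|\le kN$ and that the whole family is independent.

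*Step 2: remove the false positives.* By independence, there is $\boldsymbol c\in\mathbb R^I$ such that $\langle\boldsymbol c,\boldsymbol b(x)\rangle$ equals $0$ on $S$ and $1$ on $Z\setminus S$. Choose polynomials $q_j$ of degree at most $k-1$ with $q_j(\tau)=c_{j,\tau}$ for $\tau\in h_j(S)$. Then
$$G=\sum_j\lambda_jq_j(h_j)$$
is affine in $\varphi$, and it equals $0$ on $S$ and $1$ on $Z\setminus S$.

*Step 3: combine.* The compact set $\{x\in C:G(x)\le0\}$ misses $Z$, so $F$ is bounded below on it by a positive constant. Thus $F+\varepsilon G>0$ there for small $\varepsilon>0$. On the rest of $C$ we have $F\ge0$ and $G>0$. On $S$, both functions vanish. $\square$

*Remark 3.4.* For compact $X\subseteq\mathbb R^n$, the encoder can be a rational map. Almost every choice of polynomials $h_j,\lambda_j$ of degree at most $kN$, with $\lambda_j>0$ on $X$, works after the weights are normalized. See Appendix A.2.

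For the lower bound, consider the van Kampen–Flores complex
$$K_n=\Bigl\{y\in\mathbb R_{\ge0}^{2n+3}:\ \textstyle\sum_l y_l=1,\ y\text{ has at most }n+1\text{ nonzero entries}\Bigr\}.$$
Let $X_{n,k}$ be the disjoint union of $k$ copies of $K_n$ and one further point $p$. It is a polyhedron of dimension $n$. The obstruction below is classical in substance [Grünbaum, 1969; Matoušek, 2003], and we include a direct proof.

**Proposition 3.5.** *If a continuous map $\varphi:X_{n,k}\to\mathbb R^d$ sends any $2k+1$ or fewer distinct points to affinely independent points, then $d\ge2k(n+1)$.*

*Proof.* Let $H=\{u\in\mathbb R^{2n+3}:\sum_l u_l=0\}$. For $u\in H$, subtract the median entry from every entry, and let $u^+,u^-\ge0$ be the positive and negative parts of the result. They depend continuously on $u$ and have disjoint supports, each of size at most $n+1$. Negating $u$ exchanges them, and both vanish only if $u=0$.

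Let $\varphi_i$ be the restriction of $\varphi$ to the $i$th copy of $K_n$. On the cone over $K_n$, define
$$v_i(y)=\|y\|_1\,\bigl(\varphi_i(y/\|y\|_1),1\bigr),\qquad v_i(0)=0.$$
This is continuous because $\varphi_i$ is bounded. The map
$$\Psi(u_1,\dots,u_k,t)=t\,(\varphi(p),1)+\sum_{i=1}^k\bigl(v_i(u_i^+)-v_i(u_i^-)\bigr)$$
from $H^k\times\mathbb R$ to $\mathbb R^{d+1}$ is continuous and odd.

Away from the origin, $\Psi$ is a nontrivial combination of the vectors $(\varphi(x),1)$ at no more than $2k+1$ distinct points, so it is nonzero. The Borsuk–Ulam theorem gives $d+1\ge\dim(H^k\times\mathbb R)=k(2n+2)+1$. $\square$

**Theorem 3.6.** *For all $k\ge1$ and $n\ge0$,*
$$\mathrm{MED}_n(k;\mathcal F_{\rm linear})=2k(n+1).$$

*Proof.* The cases $S=\emptyset$ and $S=Y$ of Definition 2.1 are trivial. Otherwise apply Proposition 3.3 with $C=Y\setminus S$, and use the negative of the linear part of the affine function as the query. This proves the upper bound. Lemma 2.3 and Proposition 3.5 prove the lower bound. $\square$

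### 3.2 Tight bounds of $\mathrm{MED}_n(k;\mathcal F_{\ell_2})$

The reductions of Wang et al. carry over, because they transform the encoder continuously and without reference to the corpus. We add the standard paraboloid lift.

**Proposition 3.7.** $\mathrm{MED}(X,k;\mathcal F_{\rm linear})-1\le\mathrm{MED}(X,k;\mathcal F_{\ell_2})\le\mathrm{MED}(X,k;\mathcal F_{\rm linear})$.

*Proof.* Ranking by closeness to $\boldsymbol w$ is ranking by $2\langle\varphi,\boldsymbol w\rangle-\|\varphi\|_2^2$. This is linear in the encoder $(\varphi,\|\varphi\|_2^2)$, which gives the first inequality. If an inner-product query $\boldsymbol w$ separates $S$ in a finite corpus, then so does the Euclidean query $R\boldsymbol w$ for large $R$. This gives the second. $\square$

**Theorem 3.8.** $2k(n+1)-1\le\mathrm{MED}_n(k;\mathcal F_{\ell_2})\le2k(n+1)$.

### 3.3 Tight bounds of $\mathrm{MED}_n(k;\mathcal F_{\cos})$

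**Proposition 3.9.** $\mathrm{MED}(X,k;\mathcal F_{\rm linear})\le\mathrm{MED}(X,k;\mathcal F_{\cos})\le\mathrm{MED}(X,k;\mathcal F_{\rm linear})+1$.

*Proof.* Cosine scores are linear in the encoder $\varphi/\|\varphi\|_2$. Conversely, the cosine of $(\varphi,1)$ with $(\boldsymbol w,-b)$ has the sign of $\langle\varphi,\boldsymbol w\rangle-b$. $\square$

**Theorem 3.10.** $2k(n+1)\le\mathrm{MED}_n(k;\mathcal F_{\cos})\le2k(n+1)+1$.

Theorems 3.8 and 3.10 follow by combining these propositions with Theorem 3.6.

### 3.4 Discussion on the $2k(n+1)$ bound

**Individual spaces.** By Proposition 2.4, the inner-product construction is within a factor $3$ of optimal for every infinite $X$ of dimension $n$, and within a factor $2$ for manifolds and polyhedra. Only the intrinsic dimension of $X$ matters, however many raw features describe a document.

**Margins.** For each $\delta>0$, the encoder (3) has one positive score gap, with queries of norm at most $1$, that is valid for all $\delta$-separated corpora. To see this, fix a tuple in $X^k$ with underlying set $S$, and apply Proposition 3.3 to $C=\{x:\operatorname{dist}(x,S)\ge\delta/2\}$. The same query serves all nearby tuples with half the gap. Finitely many such neighborhoods cover $X^k$.

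**Regular embeddings.** The Borsuk–Boltyanskii problem asks for the least $d$ such that every $n$-dimensional compactum maps continuously into $\mathbb R^d$ with any $z$ points affinely independent. General position gives $d\le z(n+1)-1$ [Boltyanskii, 1959]. Bogatyi [2002] solved the problem for even $z$ and gave a lower bound for odd $z$. Theorem 3.6, Lemma 2.3 and Proposition 3.5 settle the odd case, with $n$ fewer dimensions than general position requires.

**Corollary 3.11.** *For $z=2k+1$, the answer to the Borsuk–Boltyanskii problem is $2k(n+1)$.*

## 4 Upper Bounds of MED-E and Implications

In Proposition 3.3, the admissible $\varepsilon$ may tend to zero as $C$ approaches $S$. We now remove this dependence at the cost of a constant factor in the dimension.

### 4.1 Upper bounds

Given features $h=(h_1,\dots,h_N)$, we use the $(2k-1)N+1$ coordinates
$$h_j^{\,t}\quad(1\le j\le N,\ 1\le t\le2k-1)\qquad\text{and}\qquad\sum_jh_j^{2k}.\tag{5}$$
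For $1\le|S|\le k$, the function
$$F=\sum_j(1+h_j^2)^{k-|h_j(S)|}\prod_{\tau\in h_j(S)}(h_j-\tau)^2$$
is nonnegative and affine in (5). Its zero set is the set $Z$ of (4).

**Lemma 4.1.** *Let $G$ be continuous, with $G=1$ on $Z\setminus S$ and $G(x)=O(\|h(x)-h(s)\|^2)$ in a neighborhood of each $s\in S$. For small $\varepsilon>0$, the function $F+\varepsilon G$ is zero on $S$ and positive on $X\setminus S$.*

*Proof.* Each root in the definition of $F$ has multiplicity exactly two. So $F(x)\ge c\|h(x)-h(s)\|^2$ near each $s\in S$, for some $c>0$. Hence there are a constant $A$ and an open set $U\supseteq S$ on which $|G|\le AF$. This inequality forces $U\cap Z=S$ and $G=0$ on $S$. For small $\varepsilon$ we have $F+\varepsilon G\ge F/2$ on $U$. On the closed set $X\setminus U$, argue as in Step 3 of Proposition 3.3. $\square$

We use Ostrand's [1965] form of the Kolmogorov superposition theorem. If $\dim X\le n$, there are continuous real functions $h_1,\dots,h_{2n+1}$ on $X$ such that every continuous real function on $X$ equals $\sum_jg_j(h_j)$ for some continuous univariate functions $g_j$.

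**Theorem 4.2.** *If $\dim X\le n$, then $\text{MED-E}(X,k)\le(2k-1)(2n+1)+1$.*

*Proof.* Use Ostrand's features in (5). Since continuous functions separate points, $h$ is injective, and so $Z$ is finite. Take a continuous function equal to $0$ on $S$ and $1$ on $Z\setminus S$, and write it as $\sum_jg_j(h_j)$.

Hermite interpolation gives polynomials $q_j$ of degree at most $2k-1$ with $q_j=g_j$ and $q_j'=0$ on $h_j(S)$. The function $G=\sum_jq_j(h_j)$ is affine in (5) and satisfies the hypotheses of Lemma 4.1. $\square$

For a ball, fewer features suffice if we add generic coordinates.

**Theorem 4.3.** *For $n\ge1$, the closed unit ball $B^n\subset\mathbb R^n$ is $k$-exposed by a polynomial embedding into $\mathbb R^{(3k-1)(n+1)+1}$.*

*Proof sketch.* Take $n+1$ generic polynomial features in (5), and append $k(n+1)$ generic polynomials. A dimension count shows that values on $Z$ and gradients on $S$ can be prescribed independently. Lemma 4.1 then applies. Appendix A.3 gives the full proof.

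### 4.2 Implication for Perles's problem

Let $d(k,n)$ be the least dimension containing a $k$-neighborly embedded $n$-manifold, where $n\ge1$. Every such manifold contains an $n$-cube, and the interior of $B^n$ is diffeomorphic to $\mathbb R^n$. Proposition 2.4, inequality (1) and Theorem 4.3 give the following.

**Corollary 4.4.** $k(n+1)\le d(k,n)\le(3k-1)(n+1)+1$. *In particular, $d(k,n)=\Theta(kn)$.*

## 5 Conclusion and Future Work

One continuous encoder supports exact top-$k$ retrieval on all corpora of an $n$-dimensional compact space in dimension $2k(n+1)$. For the inner product, no smaller dimension works for all such spaces.

Three gaps remain. The Euclidean and cosine values are determined only to within one. The leading constant is open for individual spaces and for Perles's problem. Finally, our margin comes from compactness, and we prove no rate for it.

# Supplementary Material

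## A Additional Proofs

Sections A.2 and A.3 use a standard consequence of the fiber dimension formula for semialgebraic sets [van den Dries, 1998, Chapter 4].

**Fact A.** *Let $T$ and $E\subseteq T\times\mathbb R^P$ be semialgebraic. Suppose that every fiber $E_t$ has codimension greater than $\dim T$ in $\mathbb R^P$. Then the projection of $E$ to $\mathbb R^P$ has dimension less than $P$, and hence measure zero.*

### A.1 Proof of Proposition 2.4

Let $\varphi:X\to\mathbb R^d$ $k$-shatter $X$. Since $X$ is infinite, Lemma 2.3 gives $d\ge2k$.

Let $X_1,\dots,X_k$ be disjoint closed sets that miss a point $p\in X$. Consider the map
$$X_1\times\dots\times X_k\times[1,2]^k\to\mathbb R^d,\qquad(x,t)\mapsto\sum_it_i\bigl(\varphi(x_i)-\varphi(p)\bigr).$$
Two different arguments with the same image would give a nontrivial affine relation among at most $2k+1$ points. So the map is injective, and it is an embedding by compactness. Hence $d$ is at least the dimension of the product. If $X$ contains an $n$-cube, take the $X_i$ to be disjoint subcubes to get $d\ge k(n+1)$.

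It remains to prove $d\ge kn$ for $n\ge2$. We use these facts about the cohomological dimension $\dim_{\mathbb F}$ of compact metric spaces over a field $\mathbb F$ [Dranishnikov, 2005]:

- It is at most the covering dimension, and it is monotone on closed subsets.
- It is additive under products, and it equals $1$ on an interval.
- A compactum that is a countable union of closed sets with $\dim_{\mathbb F}\le r$ has $\dim_{\mathbb F}\le r$.
- If $\dim X=n<\infty$, some field has $\dim_{\mathbb F}X\ge n-1$.

Fix such a field and put $r=\dim_{\mathbb F}X\ge1$. Let $W$ be the set of points all of whose closed neighborhoods have $\dim_{\mathbb F}=r$. Countably many closed sets of smaller dimension cover $X\setminus W$, so $W$ is infinite by the third fact. We may therefore choose each $X_i$ with $\dim_{\mathbb F}X_i=r$. Then $d\ge kr+k\ge kn$. $\square$

### A.2 Proof of Lemma 3.2 and Remark 3.4

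It suffices to find positive weights without the normalization. Dividing them by their sum only rescales each $a_i$ in (2).

Let $\mathcal C$ be the set of continuous maps $(h,\lambda):X\to\mathbb R^N\times(0,\infty)^N$. It is open in the Banach space $C(X,\mathbb R^{2N})$, so it is a Baire space. For $z\ge1$ and $0<\delta\le1$, let $\mathcal B(z,\delta)$ consist of the maps for which (2) has a solution with
$$\operatorname{dist}(x_i,x_l)\ge\delta\quad(i\ne l),\qquad\delta\le|a_i|\le1 .$$
Any nontrivial solution, after deleting zero coefficients and rescaling, has this form with $\delta=1/r$ for some integer $r$. By Baire's theorem, it is enough to show that each $\mathcal B(z,\delta)$ is closed and has empty interior.

*Closedness.* By invertibility of Vandermonde matrices, (2) is equivalent to
$$\sum_{i=1}^za_i\lambda_j(x_i)h_j(x_i)^t=0\qquad(1\le j\le N,\ 0\le t<z).\tag{6}$$
The admissible pairs $(x,a)$ form a compact set, and (6) passes to limits.

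*Empty interior.* Fix $(h,\lambda)\in\mathcal C$ and a neighborhood $\mathcal O$ of it in $\mathcal C$. Choose a finite cover $\mathcal U$ of $X$ by nonempty open sets of diameter less than $\delta$, with each point in at most $n+1$ sets. Let $(\psi_U)$ be a subordinate partition of unity. For $p=(p_U)\in(\mathbb R^{2N})^{\mathcal U}$, put
$$H_p=\sum_{U\in\mathcal U}\psi_U\,p_U .$$
If the cover is fine enough and each $p_U$ is a value of $(h,\lambda)$ on $U$, then $H_p\in\mathcal O$ by uniform continuity. Thus $H_p\in\mathcal O$ for a nonempty open set of $p$. We show that $H_p\in\mathcal B(z,\delta)$ only for a null set of $p$.

Suppose that $(x,a)$ witnesses $H_p\in\mathcal B(z,\delta)$. The sets $\sigma_i=\{U:\psi_U(x_i)>0\}$ are pairwise disjoint, and each has at most $n+1$ elements. Moreover,
$$H_p(x_i)=y_i:=\sum_{U\in\sigma_i}\beta_{i,U}\,p_U$$
for a probability vector $\beta_i$ on $\sigma_i$. Rescale so that $a_1=1$. There are finitely many choices of $(\sigma_i)$. For each choice, the parameters $(\beta,a)$ with $a_1=1$ and all $a_i\ne0$ form a semialgebraic set $T$ with
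$$\dim T\le zn+z-1=zN-1 .$$

Fix a point of $T$. Since the $\sigma_i$ are disjoint, the linear map $p\mapsto(y_1,\dots,y_z)$ is onto $\mathbb R^{2Nz}$. Write $y_i=(h_{ji},\lambda_{ji})_{j\le N}$. For one index $j$, equations (6) hold exactly when some partition $\pi$ of $\{1,\dots,z\}$ satisfies
$$i\mapsto h_{ji}\text{ is constant on }B,\qquad\sum_{i\in B}a_i\lambda_{ji}=0\qquad\text{for every block }B\in\pi .$$
Because all $a_i\ne0$, these are $(z-|\pi|)+|\pi|=z$ independent linear equations. Different indices $j$ involve different variables. The set of $p$ satisfying (6) is therefore a finite union of subspaces of codimension $zN>\dim T$.

Equations (6) are polynomial in $(\beta,a,p)$, so Fact A applies. This proves Lemma 3.2.

*Polynomial features.* Proposition 3.3 uses the lemma only for $z\le kN+1$. Polynomials of degree at most $kN$ take arbitrary values at that many distinct points of $\mathbb R^n$. Repeat the last count with $p$ the coefficient vector of $(h,\lambda)$, and with the points $x_i\in\mathbb R^n$ in place of the $\beta_i$. Again $\dim T=zN-1$ and the fibers have codimension $zN$. This proves Remark 3.4. $\square$

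### A.3 Proof of Theorem 4.3

Put $N=n+1$. Choose polynomial maps $h:\mathbb R^n\to\mathbb R^N$ and $g:\mathbb R^n\to\mathbb R^{kN}$ of degree at most $6kN+1$. Polynomials of this degree have arbitrary values and gradients at any $3kN+1$ or fewer distinct points $x_i$. To see this, multiply $\prod_{l\ne i}\|x-x_l\|^2$ by affine functions.

The encoder consists of (5) and $g$, so it has $(3k-1)N+1$ coordinates. Let $V$ be the span of the components of $g$ and the powers $h_j^t$ with $0\le t\le2k-1$. Then $\dim V\le3kN$.

**Claim.** *For almost every $(h,g)$, the following holds for all $S\subseteq B^n$ with $1\le|S|\le k$. The evaluations at the points of $Z$ and the first partial derivatives at the points of $S$ are linearly independent functionals on $V$.*

If independence fails, a minimal relation involves at most $\dim V+1$ functionals. It has the form
$$\Lambda f=\sum_{i=1}^za_if(x_i)+\sum_{i=1}^r\langle u_i,\nabla f(x_i)\rangle=0\qquad(f\in V).$$
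Here $z\le3kN+1$, the $x_i\in Z$ are distinct, $x_1,\dots,x_r\in S$, and each $u_i\ne0$. We allow $r=0$, and we normalize $(a,u)$ to unit length. For fixed $z$ and $r$, the parameters $(x,a,u)$ range over a semialgebraic set of dimension $Nz+nr-1$.

Let $\pi_j$ partition $\{1,\dots,z\}$ according to the value of $h_j(x_i)$. A block that misses $\{1,\dots,r\}$ has value $h_j(s)$ for some $s\in S\setminus\{x_1,\dots,x_r\}$, and different blocks need different $s$. So there are at most $k-r$ such blocks.

Fix the parameters and the partitions. The coefficients of $(h,g)$ satisfy three groups of linear equations.

1. For each $j$, the values $h_j(x_i)$ agree within each block of $\pi_j$. This gives $z-|\pi_j|$ equations.
2. For each $j$ and each block $B\in\pi_j$ that meets $\{1,\dots,r\}$,
$$\sum_{i\in B,\ i\le r}\langle u_i,\nabla h_j(x_i)\rangle=0 .$$
To obtain this, choose $q$ of degree at most $2k-1$ that vanishes on $h_j(S)$, with derivative $1$ at the value of $B$ and derivative $0$ at the other values. Then apply $\Lambda$ to $q(h_j)$.
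3. $\Lambda g_l=0$ for $1\le l\le kN$.

These equations are independent, because the values and gradients of each component at the $x_i$ can be prescribed freely. Their number is at least
$$N\bigl(z-(k-r)\bigr)+kN=N(z+r)>Nz+nr-1 .$$
Fact A, applied to each of the finitely many choices of $(z,r,\pi_1,\dots,\pi_N)$, proves the claim.

The maps $h$ whose derivative is injective throughout $B^n$ form a nonempty open set. Choose $(h,g)$ with this property and satisfying the claim. For each $S$, the set $Z$ is then finite, and there is $G\in V$ with
$$G=0\text{ and }\nabla G=0\text{ on }S,\qquad G=1\text{ on }Z\setminus S .$$
Near $s\in S$ we have $G(x)=O(\|x-s\|^2)=O(\|h(x)-h(s)\|^2)$. By Lemma 4.1, the encoder $k$-exposes $B^n$. It is injective because it exposes singletons, and it is an immersion because its coordinates include $h$. $\square$
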